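\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\bx}{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EB}[1]{\ensuremath{(\mathrm{EB}_{#1})}}
\newcommand{\CR}[1]{\ensuremath{(\mathrm{CR}_{#1})}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
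\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\begin{document}

\title[Coderivatives with respect to a set beyond polyhedra]
{Exact coderivatives with respect to a convex set of normal cone mappings beyond polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Thinh, Qin and Yao computed the limiting coderivative, with respect to one polyhedron, of the normal cone mapping to another. We remove both polyhedrality assumptions. The normal cone mapping may come from any $C^2$ inequality system that has a local error bound and constant rank on the faces of its critical cone. The restricting set may be any closed convex set. Neither linear independence nor a qualification condition linking the two sets is needed. When the restricting set is also given by inequalities with an error bound and the joint system has the same rank property, the formula uses only gradients and one Hessian at the reference point. In particular, it gives the ordinary limiting coderivative exactly under the constant rank constraint qualification. We also treat nondegenerate conic constraints, characterize the Aubin property with respect to a set together with its exact bound, and prove that membership in the coderivative is NP-complete for polyhedral data.

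\smallskip\noindent{\bf Keywords.} Aubin property with respect to a set; Coderivative with respect to a set; Constant rank; Nonlinear inequality system; Normal cone mapping.

\smallskip\noindent{\bf 2020 Mathematics Subject Classification.} 49J53, 90C30, 90C31.\par}

\section{Introduction}

This paper computes limiting coderivatives, with respect to a closed convex set $\cC\subset\R^n$, of the normal cone mapping $\cN(x):=N(x,\Theta)$ to
\begin{equation}\label{Theta}
\Theta:=\{x\in\R^n\mid g_i(x)\le 0\ \forall i\in I_1\},
\end{equation}
where $I_1$ is finite and each $g_i$ is of class $C^2$. The two sets need not be polyhedral, $\Theta$ need not be convex, and Lagrange multipliers need not be unique.

The ordinary limiting coderivative corresponds to $\cC=\R^n$. For polyhedral $\Theta$ it was found by Dontchev and Rockafellar \cite{DR96}, and it was expressed through index sets in \cite{HMN10,HOS09}. For nonlinear systems, an exact formula under the linear independence constraint qualification (LICQ) is due to Mordukhovich and Outrata \cite{MO01}. Without LICQ, graphical derivatives and Fr\'echet coderivatives have been computed under constant rank and weaker conditions \cite{CTY25,GM15,GO16b,HKO13}, but the limiting coderivative is harder. Under the Mangasarian--Fromovitz and constant rank constraint qualifications (MFCQ and CRCQ), the results of \cite{HOS09} give an upper estimate; see \cite[Section~1]{GO16a}. Gfrerer and Outrata \cite{GO16a} obtained exact formulas using a condition called 2-LICQ. That condition forces LICQ at the other nearby feasible points in the relevant directions, so it does not cover degeneracy that persists along a critical face.

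The Aubin property with respect to a set has been characterized by projectional coderivatives \cite{MLYY21,YY22}, by contingent coderivatives \cite{MWY22}, and by the limiting coderivative with respect to a set \cite{QTY23,TQY24}. Nonconvex restricting sets are treated in \cite{SC25}. The work closest to ours is that of Thinh, Qin and Yao \cite{TQY23}, where both $\Theta$ and $\cC$ are polyhedra. Their Theorems~3.2 and~4.1 express $D^*_{\cC}\cN$ as a finite union of polyhedral cones. Their Theorem~4.2 proposes a simpler expression, which needs a correction (Remark~\ref{rem:corr} below).

We assume a local error bound, and constant rank only for those families of gradients that define faces of the critical cone. These assumptions hold for all affine systems and are strictly weaker than CRCQ. Our contributions are the following.
\begin{itemize}
\item A formula for the Fr\'echet normal cone to $\gph\cN$ with respect to $\cC\times\R^n$, under the error bound alone (Theorem~\ref{thm:frechet}).
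\item An exact formula for $D^*_{\cC}\cN$ for every closed convex $\cC$ (Theorem~\ref{thm:main}, the main result). In general it contains an outer limit of first-order cones. It becomes a finite union of explicit polyhedra when $\cC$ is given by inequalities and the joint system satisfies the rank condition. To our knowledge, the result is new even for $\cC=\R^n$ under CRCQ.
\item An exact formula for jointly nondegenerate conic constraints, including semidefinite ones (Theorem~\ref{thm:conic}).
\item A criterion and the exact bound for the Aubin property with respect to $\cC$ (Theorem~\ref{thm:aubin}), and the NP-completeness of membership in the coderivative (Theorem~\ref{thm:np}).
\end{itemize}

\section{Preliminaries}

All spaces are Euclidean, $\B$ is the closed unit ball, and $d(x,\Omega)$ is the distance from $x$ to $\Omega$. We write $T(x,\Omega)$, $\hat N(x,\Omega)=T(x,\Omega)^\circ$ and $N(x,\Omega)$ for the tangent, Fr\'echet normal and limiting normal cones \cite{RW98}; they are empty if $x\notin\Omega$. For convex $\cC$ and $x\in\cC$, the cone $\cR(x,\cC):=\R_+(\cC-x)$ is dense in $T(x,\cC)$. The symbol $\cone$ denotes the convex conic hull, and $\cone\emptyset=\spn\emptyset=\{0\}$. Set limits are taken in the Painlev\'e--Kuratowski sense. Closed convex cones converge if and only if their polars do, and the limits are then polar to each other \cite[Corollary~11.35]{RW98}.

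\begin{definition}[see {\cite[Section~2]{TQY23}}]
Let $\cC$ be closed and convex. The \emph{Fr\'echet} and \emph{limiting normal cones} to $\Omega$ \emph{with respect to} $\cC$ at $\bx\in\Omega\cap\cC$ are
\[
\hat N_{\cC}(\bx,\Omega):=\hat N(\bx,\Omega\cap\cC)\cap\cR(\bx,\cC),\qquad
N_{\cC}(\bx,\Omega):=\Limsup_{x\to\bx,\ x\in\Omega\cap\cC}\hat N_{\cC}(x,\Omega).
\]
For $F:\R^n\rightrightarrows\R^m$ with closed graph, $\bx\in\cC$ and $\bar y\in F(\bx)$, the \emph{limiting coderivative with respect to} $\cC$ is
\[
D^*_{\cC}F(\bx,\bar y)(u):=\{v\mid (v,-u)\in N_{\cC\times\R^m}((\bx,\bar y),\gph F)\}.
\]
The subscript is omitted if $\cC=\R^n$.
\end{definition}

\begin{definition}[{\cite[Definition~9.36]{RW98}}]
Such a mapping $F$ has the \emph{Aubin property with respect to} $\cC$ around $(\bx,\bar y)$ if, for some $\ell\ge0$ and some neighborhoods $U$ of $\bx$ and $V$ of $\bar y$,
\[
F(x')\cap V\subset F(x)+\ell\|x'-x\|\B\qquad\forall x,x'\in\cC\cap U.
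\]
The infimum of these numbers $\ell$ is denoted by $\lip_{\cC}F(\bx,\bar y)$.
\end{definition}

Intersections behave badly under limits. The next lemma avoids this problem by letting the normal and the tangent requirements be met along different sequences of vectors. It uses the familiar approximation by proximal normals; compare \cite[Proposition~1]{QTY23}.

\begin{lemma}\label{lem:dec}
Let $\Omega$ be closed, let $\cC$ be closed and convex, and let $\bx\in\Omega\cap\cC$. Then $v\in N_{\cC}(\bx,\Omega)$ if and only if there are $x_k\to\bx$ in $\Omega\cap\cC$, $v_k\in\hat N(x_k,\Omega\cap\cC)$ and $w_k\in T(x_k,\cC)$ with $v_k\to v$ and $w_k\to v$.
\end{lemma}

\begin{proof}
For necessity take $w_k=v_k$. For sufficiency we may assume by density that $w_k\in\cR(x_k,\cC)$. Fix $k$. For small $t>0$ the point $y:=x_k+tw_k$ lies in $\cC$. Let $p$ be a point of $\Omega\cap\cC$ nearest to $y$. Squaring $\|y-p\|\le\|y-x_k\|$ gives
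\[
\|p-x_k\|^2\le 2t\ip{w_k}{p-x_k}.
\]
In particular $p\to x_k$ as $t\downarrow0$. Choose $t$ so small that $\|p-x_k\|\le1/k$ and $\ip{v_k}{p-x_k}\le\|p-x_k\|/k$. The displayed inequality then yields $\|p-x_k\|/t\le2(\|w_k-v_k\|+1/k)$. The vector
\[
(y-p)/t=w_k-(p-x_k)/t
\]
is a proximal normal to $\Omega\cap\cC$ at $p$, and it lies in $\cR(p,\cC)$ because $y\in\cC$. So it belongs to $\hat N_{\cC}(p,\Omega)$. As $k\to\infty$, these vectors tend to $v$ and the points $p$ tend to $\bx$.
\end{proof}

We now fix the setting. The set $\cC$ is closed and convex, $\bx\in\Theta\cap\cC$, and $\bx^*\in\cN(\bx)$. In some statements $\cC$ is described near $\bx$ by
\begin{equation}\label{C}
g_i(x)\le0\quad\forall i\in I_2,
\end{equation}
where $I_2$ is finite and disjoint from $I_1$, and these $g_i$ are of class $C^1$. Otherwise we put $I_2=\emptyset$. Let $I:=I_1\cup I_2$. All our results are local, so we discard inactive constraints and assume that
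\[
g_i(\bx)=0\quad\forall i\in I.
\]
Put $a_i:=\nabla g_i(\bx)$. For $P\subset Q\subset J\subset I$, let $J(x):=\{i\in J\mid g_i(x)=0\}$ and
\begin{align*}
\Omega^J_P&:=\{x\mid g_i(x)=0\ \forall i\in P,\ \ g_i(x)\le0\ \forall i\in J\},\\
B_{Q,P}(x)&:=\{w\mid \ip{\nabla g_i(x)}{w}=0\ \forall i\in P,\ \ \ip{\nabla g_i(x)}{w}\le0\ \forall i\in Q\},\\
A_{Q,P}(x)&:=B_{Q,P}(x)^\circ=\spn\{\nabla g_i(x)\mid i\in P\}+\cone\{\nabla g_i(x)\mid i\in Q\setminus P\}.
\end{align*}
We drop the argument of $A$ and $B$ when $x=\bx$, and we abbreviate $\Theta_P:=\Omega^{I_1}_P$ and $\cT_Q:=B_{Q,\emptyset}$.

\begin{definition}
Let $J\subset I$. The \emph{error bound} \EB{J} holds if there is $\kappa>0$ such that
\[
d(x,\Omega^J_\emptyset)\le\kappa\max\big(\{0\}\cup\{g_i(x)\mid i\in J\}\big)\quad\text{for all $x$ near }\bx.
\]
\end{definition}

The following consequence is standard.

\begin{lemma}\label{lem:mult}
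Under \EB{J}, every $x\in\Omega^J_\emptyset$ near $\bx$ satisfies
$N(x,\Omega^J_\emptyset)=\hat N(x,\Omega^J_\emptyset)=A_{J(x),\emptyset}(x)$. Each $x^*$ in this cone can be written as $\sum_{i\in J(x)}\lambda_i\nabla g_i(x)$ with $\lambda_i\ge0$ and $\sum_i\lambda_i\le\kappa\|x^*\|$.
\end{lemma}

\begin{proof}
A unit Fr\'echet normal at $x$ is a Fr\'echet subgradient of the distance function \cite[Example~8.53]{RW98}. It is therefore a Fr\'echet subgradient of the majorant in \EB{J}, which also vanishes at $x$. The rule for maxima \cite[Exercise~8.31]{RW98} gives the required representation, and the bound on $\lambda$ carries it over to limiting normals. Conversely, all active gradients lie in the convex cone $\hat N(x,\Omega^J_\emptyset)$.
\end{proof}

Assume \EB{I_1} and write $g:=(g_i)_{i\in I_1}$. For $(x,x^*)\in\gph\cN$ with $x$ near $\bx$, define
\begin{align*}
\Lambda(x,x^*)&:=\{\lambda\in\R^{I_1}_+\mid\supp\lambda\subset I_1(x),\ \nabla g(x)^\top\lambda=x^*\},\\
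\Lambda_\kappa(x,x^*)&:=\{\lambda\in\Lambda(x,x^*)\mid\textstyle\sum_i\lambda_i\le\kappa\|x^*\|\}\ne\emptyset,\\
K(x,x^*)&:=\cN(x)^\circ\cap\{x^*\}^\perp,\qquad H_\lambda(x):=\textstyle\sum_{i\in I_1}\lambda_i\nabla^2g_i(x).
\end{align*}
The \emph{critical cone} $K(x,x^*)$ satisfies
\begin{equation}\label{K}
K(x,x^*)=B_{I_1(x),\,\supp\lambda}(x)\qquad\forall\lambda\in\Lambda(x,x^*).
\end{equation}
We fix one multiplier $\bar\lambda\in\Lambda(\bx,\bx^*)$ and put $H:=H_{\bar\lambda}(\bx)$.

\begin{definition}
Let $J=I_1$ or $J=I$. A set $Q\subset J$ is \emph{facial} in $J$ if some vector $d_Q$ satisfies
\[
\ip{a_i}{d_Q}=0\quad\forall i\in Q,\qquad \ip{a_i}{d_Q}<0\quad\forall i\in J\setminus Q.
\]
The family of facial sets for which also $\ip{\bx^*}{d_Q}=0$ is denoted by $\cF(J)$. The \emph{critical face rank condition} \CR{J} holds if, for each $Q\in\cF(J)$, the rank of $\{\nabla g_i(x)\mid i\in Q\}$ is constant for $x$ near $\bx$.
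\end{definition}

The members of $\cF(J)$ index the faces of $\cT_J\cap\{\bx^*\}^\perp$. For a facial set $Q$ and any $\lambda\in\Lambda(\bx,\bx^*)$, the identity $\ip{\bx^*}{d_Q}=\sum_i\lambda_i\ip{a_i}{d_Q}$ shows that
\begin{equation}\label{crit}
Q\in\cF(J)\iff\supp\lambda\subset Q.
\end{equation}
The set $J$ is facial, and an intersection of facial sets is facial (add the vectors $d_Q$). Hence each $S\subset J$ has a smallest facial superset $[S]_J$. Moreover,
\begin{equation}\label{closure}
B_{Q,S}=B_{Q,P}\quad\text{and}\quad A_{Q,S}=A_{Q,P}\qquad\text{if } P=[S]_J\subset Q\subset J.
\end{equation}
Indeed, for $w\in B_{Q,S}$ and small $\varepsilon>0$, the vector $d_P+\varepsilon w$ lies in $\cT_J$. The indices $i\in J$ for which it is orthogonal to $a_i$ form a facial set. This set contains $S$, hence $P$, and so $w\in B_{Q,P}$.

\begin{remark}
CRCQ asks for constant rank of every subfamily of active gradients, so it implies \CR{J}. For $C^2$ data it also implies \EB{J} \cite{MS11}. The same holds for the relaxed CRCQ of \cite{MS11} once each equation is written as two inequalities, because every facial set contains both. MFCQ also implies \EB{J}. Affine systems satisfy both conditions.
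\end{remark}

\section{Normal Cones with respect to a Convex Set of the Graph of $\cN$}

Put $\cG:=\gph\cN\cap(\cC\times\R^n)$, which is a closed set. We begin with Fr\'echet normals. The following extension of \cite[Theorem~3.1]{TQY23} needs no rank condition.

\begin{theorem}\label{thm:frechet}
Assume \EB{I_1}, and let $(x,x^*)\in\cG$ with $x$ near $\bx$. Then $(v,-u)\in\hat N((x,x^*),\cG)$ if and only if
\begin{equation}\label{frechet}
-u\in K(x,x^*)\quad\text{and}\quad v-H_\lambda(x)u\in\hat N(x,\Theta_{\supp\lambda}\cap\cC)\quad\forall\lambda\in\Lambda(x,x^*).
\end{equation}
The equivalence remains true with $\Lambda_\kappa$ in place of $\Lambda$. The cone $\hat N_{\cC\times\R^n}((x,x^*),\gph\cN)$ consists of the pairs $(v,-u)$ that satisfy \eqref{frechet} and $v\in\cR(x,\cC)$.
\end{theorem}

\begin{proof}
Let $(v,-u)\in\hat N((x,x^*),\cG)$. Since $\{x\}\times\cN(x)\subset\cG$, we have $-u\in N(x^*,\cN(x))=K(x,x^*)$. For $\lambda\in\Lambda(x,x^*)$, the $C^1$ mapping $x'\mapsto(x',\nabla g(x')^\top\lambda)$ sends $\Theta_{\supp\lambda}\cap\cC$ into $\cG$ and $x$ to $(x,x^*)$. Therefore
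\[
\ip{v}{x'-x}-\ip{u}{H_\lambda(x)(x'-x)}\le o(\|x'-x\|)\qquad\text{for }x'\in\Theta_{\supp\lambda}\cap\cC,
\]
which proves \eqref{frechet}.

Conversely, assume \eqref{frechet} for all $\lambda\in\Lambda_\kappa(x,x^*)$. Take a sequence $(x_k,x_k^*)\to(x,x^*)$ in $\cG$ that realizes the upper limit in the definition of a Fr\'echet normal. Choose $\lambda^k\in\Lambda_\kappa(x_k,x_k^*)$. After passing to a subsequence, $\lambda^k\to\lambda\in\Lambda_\kappa(x,x^*)$ and
\[
\supp\lambda\subset\supp\lambda^k\subset I_1(x_k)\subset I_1(x).
\]
Thus $x_k\in\Theta_{\supp\lambda}\cap\cC$. Also $\ip{u}{\nabla g(x)^\top\lambda^k}\ge0=\ip{u}{x^*}$, because $-u\in K(x,x^*)$. It follows that
\[
\ip{u}{x_k^*-x^*}\ge\ip{u}{(\nabla g(x_k)-\nabla g(x))^\top\lambda^k}
=\ip{H_\lambda(x)u}{x_k-x}+o(\|x_k-x\|).
\]
Consequently,
\[
\ip{v}{x_k-x}-\ip{u}{x_k^*-x^*}\le\ip{v-H_\lambda(x)u}{x_k-x}+o(\|x_k-x\|)\le o(\|x_k-x\|).
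\]
Hence $(v,-u)\in\hat N((x,x^*),\cG)$. The last assertion follows from the definition.
\end{proof}

To pass to the limit in \eqref{frechet}, we show that the critical faces persist near $\bx$. Under the full CRCQ, the correspondence between faces and nearby active sets is due to Lu \cite{Lu10}, and a property similar to (v) below appears in \cite[Proposition~5.3]{GM15}. The observation behind (i), that constant rank turns implicit equalities of a linearized system into true equalities, goes back to \cite{AHSS12}. We give a full proof because we assume constant rank only for sets in $\cF(J)$.

\begin{lemma}\label{lem:faces}
Let $J=I_1$ or $J=I$, and assume \EB{I_1} and \CR{J}. There is an open neighborhood $U$ of $\bx$ such that the following hold for each $P\in\cF(J)$.

{\rm(i)} If $[S]_J=P$, then $\Omega^J_S\cap U=\Omega^J_P\cap U$ and $B_{P,S}(x)=B_{P,P}(x)$ for all $x\in U$.

{\rm(ii)} For each $x\in U$ there is $d_P(x)\in B_{P,P}(x)$ with $\ip{\nabla g_i(x)}{d_P(x)}<0$ for all $i\in J\setminus P$. There are also points $x_k\to\bx$ in $\Omega^J_\emptyset$ with $J(x_k)=P$.

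{\rm(iii)} If $x\in\Omega^J_P\cap U$, then $J(x)\in\cF(J)$ and $\hat N(x,\Omega^J_P)=A_{J(x),P}(x)$.

{\rm(iv)} If $P\subset Q\subset J$, then $B_{Q,P}(x)\to B_{Q,P}$ and $A_{Q,P}(x)\to A_{Q,P}$ as $x\to\bx$.

{\rm(v)} Let $J=I_1$ and $x\in U$. If $\lambda,\lambda'$ are supported in $P$ and $\nabla g(x)^\top\lambda=\nabla g(x)^\top\lambda'$, then $H_\lambda(x)u=H_{\lambda'}(x)u$ for all $u\in B_{P,P}(x)$.
\end{lemma}

\begin{proof}
There are finitely many index sets, so we may shrink $U$ for each in turn. Fix $P\in\cF(J)$ and put $g_P:=(g_i)_{i\in P}$. By the constant rank theorem, there are $C^1$ coordinates $(y,z)$ centered at $\bx$ in which $g_P(x)=\phi(y)$, where $\phi$ is $C^1$, $\phi(0)=0$, and $\nabla\phi(0)$ is injective. Near $\bx$, the set $M_P:=g_P^{-1}(0)$ is thus a $C^1$ manifold with tangent spaces $B_{P,P}(x)$.

A subfamily of the gradients indexed by $P$ that is a basis of their span at $\bx$ remains a basis of their span nearby. Hence the orthogonal projector $\pi_P(x)$ onto $B_{P,P}(x)$ is continuous near $\bx$, and it is $C^1$ if $J=I_1$.

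(i) The matrices $\nabla\phi(0)$ and $\nabla g_P(\bx)$ have the same range. By \eqref{closure} with $Q=P$ and the injectivity of $\nabla\phi(0)$, no unit vector $e$ satisfies
\begin{equation}\label{noe}
\nabla\phi(0)e\le0,\qquad(\nabla\phi(0)e)_i=0\quad\forall i\in S.
\end{equation}
If the first equality failed for every $U$, there would be $0\ne y_k\to0$ with $\phi(y_k)\le0$ and $\phi_i(y_k)=0$ for $i\in S$. A cluster point of $y_k/\|y_k\|$ would then satisfy \eqref{noe}. If the second failed for every $U$, there would be $y_k\to0$ and unit vectors $e_k$ with $\nabla\phi(y_k)e_k\le0$ and $(\nabla\phi(y_k)e_k)_i=0$ for $i\in S$. A cluster point of $e_k$ would again satisfy \eqref{noe}.

(ii) Take $d_P(x):=\pi_P(x)d_P$. Choose the points $x_k$ on a $C^1$ curve in $M_P$ that starts at $\bx$ with velocity $d_P$.

(iii) Since $J(x)\supset P$, \eqref{crit} gives $[J(x)]_J\in\cF(J)$. Part (i) with $S=J(x)$ then shows that $J(x)=[J(x)]_J$. The inclusion $T(x,\Omega^J_P)\subset B_{J(x),P}(x)$ is clear. Let $w\in B_{J(x),P}(x)$ and $\varepsilon>0$. A $C^1$ curve in $M_P$ that starts at $x$ with velocity $w+\varepsilon d_P(x)$ stays in $\Omega^J_P$ for small positive times. Letting $\varepsilon\downarrow0$ gives $w\in T(x,\Omega^J_P)$. Now take polars.

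(iv) By continuity, $\Limsup_{x\to\bx}B_{Q,P}(x)\subset B_{Q,P}$. For $w\in B_{Q,P}$ and $\varepsilon>0$, the vector $\pi_P(x)(w+\varepsilon d_P)$ lies in $B_{Q,P}(x)$ for $x$ near $\bx$, and it tends to $w+\varepsilon d_P$. The inner limit is closed, so it contains $w$. This proves the first convergence, and the second follows by polarity.

(v) Put $\eta:=\lambda-\lambda'$. The function $x'\mapsto\ip{\nabla g(x')^\top\eta}{\pi_P(x')u}$ vanishes on $U$. Its gradient at $x$ is $H_\eta(x)u$, because $\nabla g(x)^\top\eta=0$ and $\pi_P(x)u=u$.
\end{proof}

Under the rank condition, all the conditions indexed by $\lambda$ in \eqref{frechet} reduce to one.

\begin{proposition}\label{prop:local}
Assume \EB{I_1} and \CR{I_1}. Let $(x,x^*)\in\cG$ be close enough to $(\bx,\bx^*)$. Then $Q:=I_1(x)$ belongs to $\cF(I_1)$, and exactly one $P\in\cF(I_1)$ satisfies $P\subset Q$ and $K(x,x^*)=B_{Q,P}(x)$. For every $\lambda\in\Lambda(x,x^*)$,
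\begin{equation}\label{local}
\hat N((x,x^*),\cG)=\{(v,-u)\mid -u\in B_{Q,P}(x),\ v-H_\lambda(x)u\in\hat N(x,\Theta_P\cap\cC)\}.
\end{equation}
\end{proposition}

\begin{proof}
For $(x,x^*)$ close to $(\bx,\bx^*)$, every $\mu\in\Lambda_\kappa(x,x^*)$ satisfies $[\supp\mu]_{I_1}\in\cF(I_1)$. Otherwise a sequence of violating multipliers $\mu^k$ would converge to some $\mu\in\Lambda(\bx,\bx^*)$. Then $\supp\mu\subset\supp\mu^k$ for large $k$, which contradicts \eqref{crit}.

Take $\mu\in\Lambda_\kappa(x,x^*)$ and put $P:=[\supp\mu]_{I_1}$. By Lemma~\ref{lem:faces}(i), the sets $\Theta_{\supp\mu}$ and $\Theta_P$ agree near $x$. Hence $P\subset Q$, and $Q\in\cF(I_1)$ by Lemma~\ref{lem:faces}(iii). Formula \eqref{K} and Lemma~\ref{lem:faces}(i) give $K(x,x^*)=B_{Q,P}(x)$. If $P'\in\cF(I_1)$ has the same two properties, then $d_P(x)\in B_{Q,P'}(x)$, so $P'\subset P$. By symmetry $P'=P$. In particular, $P$ does not depend on $\mu$.

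Since $d_P(x)\in K(x,x^*)$, \eqref{K} shows that every $\lambda\in\Lambda(x,x^*)$ is supported in $P$. By Lemma~\ref{lem:faces}(v), $H_\lambda(x)u$ is then independent of $\lambda\in\Lambda(x,x^*)$ whenever $-u\in K(x,x^*)$. Theorem~\ref{thm:frechet}, applied with $\Lambda_\kappa$, yields \eqref{local}.
\end{proof}

For $P\subset Q$ in $\cF(I_1)$, define
\begin{equation}\label{Gamma}
\Gamma_{Q,P}:=\Limsup_{\substack{x\to\bx\\ x\in\Theta\cap\cC,\ I_1(x)=Q}}\ \hat N(x,\Theta_P\cap\cC)\times T(x,\cC).
\end{equation}
Constant sequences are allowed, and $\Gamma_{Q,P}$ is empty if there is no admissible sequence. This set records only the first-order geometry of $\cC$ along the faces of $\Theta$. The description by pairs of faces in the next theorem follows the pattern of \cite{DR96,HMN10,TQY23}.

\begin{theorem}\label{thm:limiting}
Assume \EB{I_1} and \CR{I_1}. For every closed convex set $\cC$ containing $\bx$,
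\begin{equation}\label{limiting}
N_{\cC\times\R^n}((\bx,\bx^*),\gph\cN)
=\bigcup_{\substack{P,Q\in\cF(I_1)\\ P\subset Q}}\{(v,-u)\mid -u\in B_{Q,P},\ (v-Hu,v)\in\Gamma_{Q,P}\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $(v,-u)$ belong to the left-hand side. There are $(x_k,x_k^*)\to(\bx,\bx^*)$ in $\cG$ and $(v_k,-u_k)\to(v,-u)$ such that $(v_k,-u_k)\in\hat N((x_k,x_k^*),\cG)$ and $v_k\in T(x_k,\cC)$. Pass to a subsequence on which the sets $P,Q$ of Proposition~\ref{prop:local} are constant and multipliers $\lambda^k\in\Lambda_\kappa(x_k,x_k^*)$ converge to some $\lambda\in\Lambda(\bx,\bx^*)$. Taking limits in \eqref{local} gives
\[
-u\in B_{Q,P},\qquad(v-H_\lambda(\bx)u,v)\in\Gamma_{Q,P}.
\]
By \eqref{crit}, both $\lambda$ and $\bar\lambda$ are supported in $P$. So $H_\lambda(\bx)u=Hu$ by Lemma~\ref{lem:faces}(v).

Conversely, let $(v,-u)$ belong to the set indexed by $P\subset Q$. Choose $x_k\to\bx$ as in \eqref{Gamma}, together with
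\[
\xi_k\in\hat N(x_k,\Theta_P\cap\cC),\quad w_k\in T(x_k,\cC),\qquad \xi_k\to v-Hu,\quad w_k\to v.
\]
Obtain $\lambda^k$ from $\bar\lambda$ by adding $1/k$ to each component indexed by $P$, and put $x_k^*:=\nabla g(x_k)^\top\lambda^k$. Then $\supp\lambda^k=P$, $(x_k,x_k^*)\in\cG$ and $x_k^*\to\bx^*$. By \eqref{K}, $K(x_k,x_k^*)=B_{Q,P}(x_k)$, so \eqref{local} holds at $(x_k,x_k^*)$ with this $P$ for large $k$. Lemma~\ref{lem:faces}(iv) provides $u_k\to u$ with $-u_k\in B_{Q,P}(x_k)$. Put $v_k:=H_{\lambda^k}(x_k)u_k+\xi_k$. Then
\[
(v_k,-u_k)\in\hat N((x_k,x_k^*),\cG),\qquad(w_k,-u_k)\in T((x_k,x_k^*),\cC\times\R^n),
\]
and both sequences tend to $(v,-u)$. Lemma~\ref{lem:dec} completes the proof.
\end{proof}

\section{Exact Formulas for the Coderivative with respect to a Set}

For $u\in\R^n$, $J\in\{I_1,I\}$ and $Q\subset I$, put
\[
\cF(J,u):=\{Q\in\cF(J)\mid\ip{a_i}{u}\ge0\ \forall i\in Q\cap I_1\},\qquad
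Q^u:=\{i\in Q\cap I_1\mid\ip{a_i}{u}=0\}.
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Theta$ be given by \eqref{Theta}, and assume \EB{I_1} and \CR{I_1}. Let $\cC$ be any closed convex set containing $\bx$.

{\rm(i)} If $\ip{\bx^*}{u}\ne0$, then $D^*_{\cC}\cN(\bx,\bx^*)(u)=\emptyset$. If $\ip{\bx^*}{u}=0$, then
\begin{equation}\label{main1}
D^*_{\cC}\cN(\bx,\bx^*)(u)=\bigcup_{Q\in\cF(I_1,u)}\{v\mid(v-Hu,v)\in\Gamma_{Q,Q^u}\}.
\end{equation}

{\rm(ii)} Suppose also that $\cC$ is described near $\bx$ by \eqref{C}, and that \EB{I_2} and \CR{I} hold. Then, for $\ip{\bx^*}{u}=0$,
\begin{equation}\label{main2}
D^*_{\cC}\cN(\bx,\bx^*)(u)=\bigcup_{Q\in\cF(I,u)}\big(Hu+A_{Q,Q^u}\big)\cap\cT_{Q\cap I_2}.
\end{equation}
Moreover, with $\bar Q:=[\supp\bar\lambda]_I$,
\begin{equation}\label{domain}
\dom D^*_{\cC}\cN(\bx,\bx^*)=\{u\mid\ip{\bx^*}{u}=0,\ \ip{a_i}{u}\ge0\ \forall i\in\bar Q\cap I_1\}.
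\end{equation}
These formulas hold for every choice of $\bar\lambda\in\Lambda(\bx,\bx^*)$.
\end{theorem}

\begin{proof}
(i) Suppose that $P\subset Q$ belong to $\cF(I_1)$ and $-u\in B_{Q,P}$. Then $\ip{\bx^*}{u}=0$ by \eqref{crit}. Also $Q\in\cF(I_1,u)$ and $P\subset Q^u$. Conversely, let $\ip{\bx^*}{u}=0$ and $Q\in\cF(I_1,u)$. The vector $d_Q-\varepsilon u$, with $\varepsilon>0$ small, shows that $Q^u\in\cF(I_1)$, and clearly $-u\in B_{Q,Q^u}$. Thus $Q^u$ is the largest admissible $P$ in \eqref{limiting}. Enlarging $P$ shrinks $\Theta_P$ and therefore enlarges $\Gamma_{Q,P}$. This proves (i).

(ii) Fix $P\subset Q_1$ in $\cF(I_1)$. We claim that
\begin{equation}\label{Gexp}
\Gamma_{Q_1,P}=\bigcup_{Q\in\cF(I),\ Q\cap I_1=Q_1}A_{Q,P}\times\cT_{Q\cap I_2}.
\end{equation}
By \eqref{crit}, $P':=[P]_I$ belongs to $\cF(I)$. By Lemma~\ref{lem:faces}(i), the sets $\Theta_P\cap\cC$, $\Omega^I_P$ and $\Omega^I_{P'}$ agree near $\bx$. Consider a sequence $x_k$ admissible in the definition of $\Gamma_{Q_1,P}$. After passing to a subsequence, $I(x_k)=Q$ is constant, with $Q\cap I_1=Q_1$ and $P'\subset Q$. Lemma~\ref{lem:faces}(iii), (iv) and \eqref{closure} give $Q\in\cF(I)$ and
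\[
\hat N(x_k,\Theta_P\cap\cC)=A_{Q,P'}(x_k)\to A_{Q,P'}=A_{Q,P}.
\]
By Lemma~\ref{lem:mult} for $I_2$, we have $N(x_k,\cC)=A_{Q\cap I_2,\emptyset}(x_k)$. These cones converge to $A_{Q\cap I_2,\emptyset}$: the outer limit is controlled by the multiplier bound, and the inner limit by the continuity of the gradients. By polarity, $T(x_k,\cC)\to\cT_{Q\cap I_2}$. Finally, Lemma~\ref{lem:faces}(ii) shows that every $Q\in\cF(I)$ with $Q\cap I_1=Q_1$ arises from such a sequence. This proves \eqref{Gexp}.

If $Q\in\cF(I)$, then $Q\cap I_1\in\cF(I_1)$, with the same vector $d_Q$. Inserting \eqref{Gexp} into \eqref{main1} therefore gives \eqref{main2}.

The set $\bar Q$ is the smallest member of $\cF(I)$, which gives ``$\subset$'' in \eqref{domain}. Let $u$ belong to the right-hand side of \eqref{domain}. Then $\bar Q\in\cF(I,u)$ and $\supp\bar\lambda\subset\bar Q^u\subset\bar Q$, so $[\bar Q^u]_I=\bar Q$. By \eqref{closure}, $A_{\bar Q,\bar Q^u}=\spn\{a_i\mid i\in\bar Q\}$. The projection of $Hu$ onto the orthogonal complement of this subspace lies in the member of \eqref{main2} indexed by $\bar Q$. Hence $u$ is in the domain.
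\end{proof}

For affine data all the hypotheses hold and $H=0$, so \eqref{main2} contains \cite[Theorem~4.1]{TQY23}. For $\cC=\R^n$ we obtain the following exact linearization.

\begin{corollary}\label{cor:lin}
Assume \EB{I_1} and \CR{I_1}, as is the case under CRCQ. Let $\cN_0$ be the normal cone mapping to the polyhedral cone $\cT_{I_1}$. Then
\[
D^*\cN(\bx,\bx^*)(u)=Hu+D^*\cN_0(0,\bx^*)(u)\qquad\forall u\in\R^n.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $I_2=\emptyset$, once to $\Theta$ and once to $\cT_{I_1}$.
\end{proof}

Under LICQ the union can be eliminated.

\begin{corollary}\label{cor:licq}
Let $\cC$ be described by \eqref{C}, and let $\{a_i\mid i\in I\}$ be linearly independent. Then $v\in D^*_{\cC}\cN(\bx,\bx^*)(u)$ if and only if $\ip{a_i}{u}=0$ for all $i\in\supp\bar\lambda$ and $v=Hu+\sum_{i\in I}\mu_ia_i$, where
\[
\begin{cases}
\mu_i=0&\text{if } i\in I_1\text{ and }\ip{a_i}{u}<0,\\
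\mu_i\ge0&\text{if } i\in I_1\text{ and }\ip{a_i}{u}>0,\\
\mu_i\ge0\text{ and }\mu_i\ip{a_i}{v}\le0&\text{if } i\in I_2.
\end{cases}
\]
\end{corollary}

\begin{proof}
LICQ implies the hypotheses of Theorem~\ref{thm:main}(ii), and $\cF(I)$ consists of all supersets of $\supp\bar\lambda$ in $I$. The listed conditions hold on each member of \eqref{main2}. For the converse, take $Q:=\supp\bar\lambda\cup\supp\mu$.
\end{proof}

\begin{remark}\label{rem:corr}
For polyhedra and $u=0$, Theorem~4.2 in the arXiv version of \cite{TQY23} states that the coderivative is contained in
\begin{equation}\label{their}
A_{I,I_1}\cap\bigcup\{\cT_S\mid S\subset I_2,\ I_1\cup S\text{ is facial in }I\},
\end{equation}
with equality under LICQ. Both assertions can fail. Take $n=2$ and $\bx=\bx^*=0$, and write $e_j$ for the coordinate vectors.
\begin{itemize}
\item Let $\Theta=\{x_1\le0\}$ and $\cC=\{x_2\le0\}$. LICQ holds and \eqref{their} equals $\R\times\R_+$, whereas Corollary~\ref{cor:licq} gives $\R\times\{0\}$.
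\item Let $\Theta=\{x_1\le0,\ x_2\le0\}$ and $\cC=\{x_1+x_2\le0\}$. Then \eqref{their} equals $\{v_1+v_2\le0\}$, whereas the choice $Q=\{1\}$ in \eqref{main2} puts $e_1$ in the coderivative.
\end{itemize}
Theorem~4.1 of \cite{TQY23} is not affected.
\end{remark}

The next three examples show the scope of the hypotheses.

\begin{example}[CRCQ and 2-LICQ fail]
In $\R^5$, put $s(x):=x_4+x_5^2$ and let $\Theta$ be given by the six convex inequalities
\[
s(x)+x_1+x_3^2\le0,\qquad s(x)-x_1\le0,\qquad s(x)\pm x_2\le0,\qquad s(x)\pm x_3\le0.
\]
MFCQ holds at $\bx=0$. The first four gradients have rank $3$ at $0$ and rank $4$ where $x_3\ne0$, so CRCQ fails. All six constraints are active on the curve $(0,0,0,-t^2,t)$, so 2-LICQ fails in the direction $e_5$ by \cite[Remark~1]{GO16a}.

The gradients at $0$ are $e_4\pm e_j$ for $j\le3$. A facial set other than $I_1$ contains at most one member of each of these three pairs, so its gradients are independent. The full family has rank $4$ near $0$, because the constraints depend only on $(x_1,x_2,x_3,s(x))$. Hence \CR{I_1} holds for every $\bx^*$. Take $\cC=\Theta$, described by a second copy of the constraints. Then \CR{I} holds as well. For $\bx^*=e_4$ the multipliers form a triangle and $\cF(I)=\{I\}$. Theorem~\ref{thm:main}(ii) gives the domain $\R e_5$ and
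\[
D^*_{\Theta}\cN(0,e_4)(te_5)=\{v\mid v_5=2t,\ \ v_4+\max\{|v_1|,|v_2|,|v_3|\}\le0\}.
\]
\end{example}

\begin{example}[Tangential contact]
In $\R^2$, let $\Theta=\{x_2\le0\}$, $\cC=\{x_2+x_1^2\le0\}$, $\bx=0$ and $\bx^*=e_2$. Here $\cF(I_1)=\{\{1\}\}$ and $\Theta_{\{1\}}\cap\cC=\{0\}$. Formula \eqref{main1} gives $D^*_{\cC}\cN(0,e_2)(0)=\R\times\R_-$. Replacing $\cC$ by its tangent half-plane, or using \eqref{main2}, would give $\{0\}\times\R_-$. Thus \CR{I} cannot be omitted from part (ii), and $\cC$ cannot be replaced by $T(\bx,\cC)$ in part (i).
\end{example}

\begin{example}[The rank condition cannot be omitted]
This is a flat variant of the phenomenon in \cite[Example~1]{GO16a}. Let $g_1(x)=x_2$ and $g_2(x)=x_2-\psi(x_1)$, where $\psi(t)=\exp(-1/t^2)\sin(1/t)$ and $\psi(0)=0$. Let $\cC=\R^2$. MFCQ holds at $0$. Each point $(1/(k\pi),0)$ is isolated in $\Theta_{\{1,2\}}$, and the two gradients are independent there. With the multiplier $(1/2,1/2)$, Theorem~\ref{thm:frechet} gives the Fr\'echet normal cone $\R^2\times\{0\}$. Hence $D^*\cN(0,e_2)(0)=\R^2$. For $\psi\equiv0$ the value is $\{0\}\times\R$, although all derivatives at $0$ are the same. So under MFCQ alone, no formula in the derivatives at $\bx$ exists.
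\end{example}

We end this section with constraints that need not reduce to finitely many inequalities. In the next theorem only, $\Theta$ is a closed set that need not have the form \eqref{Theta}. The proof combines Lemma~\ref{lem:dec} with the change of variables behind the chain rule of \cite{MO01}.

\begin{theorem}\label{thm:conic}
Suppose that $\Theta=q^{-1}(Z)$ and $\cC=h^{-1}(D)$ near $\bx$, where $q$ is $C^2$, $h$ is $C^1$, $Z$ is closed, and $D$ is closed and convex. Assume that $\nabla(q,h)(\bx)$ is surjective, and put
\[
\Gamma_D:=\Limsup_{y\to h(\bx),\ y\in D}N(y,D)\times T(y,D).
\]
Then $v\in D^*_{\cC}\cN(\bx,\bx^*)(u)$ if and only if some $z$ satisfies
\begin{equation}\label{conic}
v-\nabla h(\bx)^\top z\in D^*\cN(\bx,\bx^*)(u),\qquad(z,\nabla h(\bx)v)\in\Gamma_D.
\end{equation}
If $D$ is the cone of negative semidefinite symmetric matrices, then
\begin{equation}\label{sdp}
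\Gamma_D=\{(z,\tau)\mid z\succeq0,\ \ z\,h(\bx)=0,\ \ z\tau z\preceq0\}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\cN_Z:=N(\cdot,Z)$. We use the rule that tangent and normal cones pull back exactly under $C^1$ submersions \cite[Exercise~6.7]{RW98}. For $x$ near $\bx$, it shows that $\cG$ is the image of
\[
W:=\{(x,\lambda)\mid(q(x),\lambda,h(x))\in\gph\cN_Z\times D\}
\]
under $\Psi(x,\lambda):=(x,\nabla q(x)^\top\lambda)$. The mapping $\Psi$ is $C^1$ and has a $C^1$ left inverse, because $\nabla q(x)$ is surjective. So $(v,-u)\in\hat N(\Psi(x,\lambda),\cG)$ if and only if $\nabla\Psi(x,\lambda)^\top(v,-u)\in\hat N((x,\lambda),W)$. By the same rule applied to $W$, this means that
\begin{equation}\label{vrep}
v=\nabla^2\ip{\lambda}{q}(x)u+\nabla q(x)^\top\eta+\nabla h(x)^\top z
\end{equation}
for some $\eta,z$ with $(\eta,-\nabla q(x)u)\in\hat N((q(x),\lambda),\gph\cN_Z)$ and $z\in N(h(x),D)$. Likewise $T(x,\cC)=\nabla h(x)^{-1}T(h(x),D)$.

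Let $\lambda^0$ be the unique solution of $\nabla q(\bx)^\top\lambda^0=\bx^*$. We claim that $v\in D^*_{\cC}\cN(\bx,\bx^*)(u)$ if and only if \eqref{vrep} holds at $(\bx,\lambda^0)$ with
\begin{equation}\label{limrep}
\eta\in D^*\cN_Z(q(\bx),\lambda^0)(\nabla q(\bx)u),\qquad(z,\nabla h(\bx)v)\in\Gamma_D.
\end{equation}
Necessity follows by taking limits in \eqref{vrep}. The multipliers $\lambda,\eta,z$ converge because $\nabla(q,h)(\bx)^\top$ is injective.

For sufficiency, take sequences that realize \eqref{limrep}:
\begin{gather*}
(y_k,\lambda^k)\to(q(\bx),\lambda^0),\qquad \hat N((y_k,\lambda^k),\gph\cN_Z)\ni(\eta_k,-\omega_k)\to(\eta,-\nabla q(\bx)u),\\
y_k'\to h(\bx),\qquad N(y_k',D)\times T(y_k',D)\ni(z_k,\tau_k)\to(z,\nabla h(\bx)v).
\end{gather*}
By surjectivity, there are $x_k\to\bx$, $u_k\to u$ and $w_k\to v$ with
\[
(q,h)(x_k)=(y_k,y_k'),\qquad\nabla q(x_k)u_k=\omega_k,\qquad\nabla h(x_k)w_k=\tau_k.
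\]
Define $v_k$ by \eqref{vrep} from $x_k,\lambda^k,u_k,\eta_k,z_k$. Then $v_k\to v$, the pair $(v_k,-u_k)$ is a Fr\'echet normal to $\cG$ at $\Psi(x_k,\lambda^k)$, and $w_k\in T(x_k,\cC)$. Lemma~\ref{lem:dec} proves the claim. The same claim without $h$ describes $D^*\cN(\bx,\bx^*)$, and comparing the two descriptions gives \eqref{conic}.

Now let $D$ be the negative semidefinite cone and $y\in D$. Then $N(y,D)=\{z\succeq0\mid zy=0\}$, and $T(y,D)$ consists of the matrices $\tau$ whose quadratic form is nonpositive on $\ker y$. For such a pair the range of $z$ lies in $\ker y$, so $z\tau z\preceq0$. Taking limits gives ``$\subset$'' in \eqref{sdp}. Conversely, let $(z,\tau)$ belong to the right-hand side, and let $\pi$ be the orthogonal projector onto $\ker z$. For $t>0$, the matrix $y_t:=h(\bx)-t\pi$ lies in $D$, and its kernel is the range of $z$. Hence $(z,\tau)\in N(y_t,D)\times T(y_t,D)$, and we let $t\downarrow0$.
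\end{proof}

\section{Applications}

\subsection{The Aubin property with respect to a set and its exact bound}

We return to \eqref{Theta}. Let $f:\R^n\to\R^n$ be $C^1$, and consider the variational inequality mapping
\[
F(x):=f(x)+N(x,\Theta),\qquad\bar y:=f(\bx)+\bx^*.
\]
The case of constant $f$ and two polyhedra is studied in \cite[Section~5.1]{TQY23}. The analysis of Section~3 gives a criterion that involves no enumeration of index sets.

\begin{theorem}\label{thm:aubin}
Assume \EB{I_1} and \CR{I_1}, and let $\cC$ be any closed convex set containing $\bx$. Then $F$ has the Aubin property with respect to $\cC$ around $(\bx,\bar y)$ if and only if
\begin{equation}\label{flat}
g_i(x)=0\quad\text{for all $i\in I_1$ and all $x\in\cC$ near }\bx.
\end{equation}
In that case, with $E:=\spn(\cC-\bx)$,
\begin{equation}\label{bound}
\lip_{\cC}F(\bx,\bar y)=\max\{\ip{u}{(\nabla f(\bx)+H)w}\mid u\in K(\bx,\bx^*)\cap\B,\ w\in E\cap\B\}.
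\end{equation}
\end{theorem}

\begin{proof}
Suppose that the Aubin property holds and that points $x_k\to\bx$ of $\cC$ violate \eqref{flat}. Every $y^*\in\cN(\bx)$ near $\bx^*$ is then a limit of vectors $y_k^*\in\cN(x_k)$. In particular $x_k\in\Theta$ for large $k$. Taking $y^*=\bx^*$ and using Proposition~\ref{prop:local}, we may assume that $I_1(x_k)=Q\in\cF(I_1)$ with $Q\ne I_1$. By Lemma~\ref{lem:faces}(iv), every such $y^*$ lies in $A_{Q,Q}$, and so it is orthogonal to $d_Q$. This is false for $y^*=\bx^*+\varepsilon a_i$ with $i\in I_1\setminus Q$ and $\varepsilon>0$ small. Hence \eqref{flat} is necessary.

Now assume \eqref{flat}, and let $\ell_0$ be the maximum in \eqref{bound}. Put $P:=[\supp\bar\lambda]_{I_1}$, so that $K(\bx,\bx^*)=B_{I_1,P}$. Suppose that some $\ell>\ell_0$ is not an Aubin constant on any neighborhoods. Then there are $x_k,x_k'\to\bx$ in $\cC$ and $y_k\in F(x_k')$ with $y_k\to\bar y$ and
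\[
\delta_k:=d(y_k-f(x_k),\cN(x_k))>\ell\|x_k'-x_k\|.
\]
Necessarily $x_k\ne x_k'$. By Lemma~\ref{lem:mult}, along a subsequence we can write $y_k=f(x_k')+\nabla g(x_k')^\top\lambda^k$ with $0\le\lambda^k\to\lambda\in\Lambda(\bx,\bx^*)$. Projection onto the convex cone $\cN(x_k)$ gives a unit vector $u_k\in\cN(x_k)^\circ$ with $\delta_k=\ip{u_k}{y_k-f(x_k)}$. By \eqref{flat}, $\nabla g(x_k)^\top\lambda^k\in\cN(x_k)$. Therefore
\begin{align*}
\delta_k&\le\ip{u_k}{y_k-f(x_k)-\nabla g(x_k)^\top\lambda^k}\\
&=\ip{u_k}{(\nabla f(\bx)+H_\lambda(\bx))(x_k'-x_k)}+o(\|x_k'-x_k\|).
\end{align*}
We may assume that $u_k\to u$ and $(x_k'-x_k)/\|x_k'-x_k\|\to w\in E$. Then $u\in\cT_{I_1}$ and $\ip{u}{\bx^*}=\lim\delta_k=0$, so $u\in K(\bx,\bx^*)$. By Lemma~\ref{lem:faces}(v), $H_\lambda(\bx)u=Hu$. Dividing by $\|x_k'-x_k\|$ and using the symmetry of the Hessians gives $\ell\le\ell_0$, a contradiction. Thus the Aubin property holds and $\lip_{\cC}F(\bx,\bar y)\le\ell_0$.

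For the reverse inequality we may assume that $\ell_0>0$. Let unit vectors $u,w$ attain the maximum. Take $x_k\to\bx$ in the relative interior of $\cC$, and $t_k\downarrow0$ with $x_k':=x_k+t_kw\in\cC$. Lemma~\ref{lem:faces}(iv) gives $u_k\in B_{I_1,P}(x_k)$ with $u_k\to u$. Each $u_k$ lies in $\cN(x_k)^\circ$ and is orthogonal to $\nabla g(x_k)^\top\bar\lambda$. The points $y_k:=f(x_k')+\nabla g(x_k')^\top\bar\lambda\in F(x_k')$ tend to $\bar y$, and
\[
\|u_k\|\,d(y_k,F(x_k))\ge\ip{u_k}{y_k-f(x_k)-\nabla g(x_k)^\top\bar\lambda}=t_k\ell_0+o(t_k).
\]
This proves \eqref{bound}.
\end{proof}

For polyhedral $\Theta$, condition \eqref{flat} says that every active $a_i$, $i\in I_1$, is orthogonal to $\cC-\bx$.

\begin{remark}
Corollary~\ref{cor:lin} also applies to the solution mapping $F^{-1}$. By the Mordukhovich criterion \cite[Theorem~9.40]{RW98}, $F^{-1}$ has the ordinary Aubin property around $(\bar y,\bx)$ exactly when $0\in\nabla f(\bx)^\top u+D^*\cN(\bx,\bx^*)(u)$ forces $u=0$. Under \EB{I_1} and \CR{I_1}, this means that for all $P\subset Q$ in $\cF(I_1)$,
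\[
w\in B_{Q,P},\quad(\nabla f(\bx)+H)^\top w\in A_{Q,P}\quad\Longrightarrow\quad w=0.
\]
So the critical face condition of \cite{DR96} remains necessary and sufficient for these nonlinear systems with nonunique multipliers.
\end{remark}

\subsection{The complexity of evaluating the coderivative}

Under LICQ, Corollary~\ref{cor:licq} tests membership in the coderivative by solving one linear system. The last result shows that, unless $\mathrm P=\mathrm{NP}$, no description with a polynomial-time membership test can replace the union in \eqref{main2} in general.

\begin{theorem}\label{thm:np}
Let $g_i(x)=\ip{a_i}{x}$ for $i\in I$, let $\cC$ be given by \eqref{C}, and let $\bx=0$. Given rational $a_i,\bx^*,u,v$, it is NP-complete to decide whether $v\in D^*_{\cC}\cN(0,\bx^*)(u)$. This remains true when $\cC=\R^n$ and $\bx^*=0$.
\end{theorem}

\begin{proof}
A set $Q$ in \eqref{main2} is a certificate that can be checked by linear programming, so the problem is in NP. For hardness we use the NP-complete subset sum problem \cite{GJ79}: given $c\in\mathbb Z^m$ and $b\in\mathbb Z$, decide whether $\ip{c}{y}=b$ for some $y\in\{0,1\}^m$. Put
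\[
\Theta:=\{(y,s,t)\in\R^m\times\R\times\R\mid0\le y_j\le t\ \forall j,\ \ 0\le s\le t\},
\]
and let $\cC:=\R^{m+2}$, $\bx^*:=0$, $u:=(0,1,0)$ and $v:=(c,0,-b)$. Note that $\ip{u}{v}=0$.

Let $y$ solve the subset sum instance, and let $Q$ be the active set of $d:=(y,1/2,1)$. The orthogonal complement of $\{a_i\mid i\in Q\}$ is $\spn\{d,u\}$. Hence $Q\in\cF(I,u)$, $Q^u=Q$ and $v\in A_{Q,Q}$. By \eqref{main2}, $v\in D^*\cN(0,0)(u)$.

Conversely, let $v\in A_{Q,Q^u}$ for some $Q\in\cF(I,u)$. Then $\ip{v}{\cdot}\le0$ on the face $\Theta_{Q^u}$, and $\ip{v}{d_Q}=0$. For small $\varepsilon>0$, the point $d_Q-\varepsilon u$ is nonzero, belongs to $\Theta$, and has active set $Q^u$. It therefore lies in the relative interior of that face. It is also orthogonal to $v$, so $v$ is orthogonal to the whole face. A nonzero face of $\Theta$ contains an extreme ray, and each extreme ray is generated by a vector $(y,s,1)$ with $(y,s)\in\{0,1\}^{m+1}$. This vector satisfies $\ip{c}{y}=b$.
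\end{proof}

\end{document}
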